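# Two randomized interior-point methods for $P_*(\kappa)$-LCP in a wide neighborhood: $O(\sqrt{1+\kappa}\,nL)$ expected pivots, and nearly matrix multiplication time for bounded handicap

Claude

*Autonomous unpublished manuscript*

**Abstract** We give two randomized methods for the $n$-dimensional $P_*(\kappa)$ linear complementarity problem. Both start from a strictly feasible point in a fixed wide neighborhood of the central path and reduce the normalized gap from $\mu_0$ to $\epsilon$. Costs are expected numbers of operations on real numbers, and $L=\ln(2(1+4\kappa)n\mu_0/\epsilon)$. The first method replaces the hyperbolas that define the central path by random polygons and follows the resulting piecewise linear path exactly. It needs one matrix inversion and $O(\sqrt{1+\kappa}\,nL)$ rank-one updates. This amounts to $O(\sqrt{1+\kappa}\,n^3L)$ operations, or $O(\sqrt{1+\kappa}\,n^{2.53}L)$ with fast matrix multiplication. The best earlier bound is $O(\min\{(1+\kappa)\sqrt n,\sqrt{1+\kappa}\,n^{9/8}\}L)$ full Newton systems. The second method needs $O(((1+\kappa)^2n^\omega+(1+\kappa)^8n^2\log^2n)L)$ operations, where $O(n^\omega)$ is the cost of a matrix inversion. Neither result requires knowledge of $\kappa$.

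**Keywords** Linear complementarity problem · Interior-point methods · Complementary pivoting · Handicap · Wide neighborhood · Arithmetic complexity

## 1 Introduction

Sufficient matrices were introduced into the theory of the linear complementarity problem (LCP) by Cottle et al. [5]. By a theorem of Väliaho [25], they are exactly the matrices that belong to one of the classes $P_*(\kappa)$ of Kojima et al. [16]. The interior-point method of [16] solves a $P_*(\kappa)$-LCP in $O((1+\kappa)\sqrt nL)$ iterations, each of which factors a new $n\times n$ matrix.

Much later work tries to get more progress out of each factorization. Ai and Zhang [1] found a wide neighborhood that permits long steps for monotone problems without a worse iteration bound, and Potra [23] carried it over to sufficient problems. Kheirfam and Chitsaz [15] combined this neighborhood with steps of order $m$, which use one factorization for $m$ backsolves. For each fixed $m$, their bound is again $O((1+\kappa)\sqrt nL)$ factorizations. We ask how far the total work can be reduced, both in $\kappa$ and in $n$.

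The dependence on $\kappa$ matters because $\kappa$ can be exponential in $n$ [8]. E.-Nagy and Végh [9] replaced $\kappa$ by its best value under row scaling, at the price of further polynomial factors. The exponent of $\kappa$ was first lowered by Ma, Végh and Vladu [20], whose method solves

$$O\big(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\,n^{9/8}\}L\big)\tag{1.1}$$

linear systems. This is the best general bound known to us.

The dependence on $n$ is better understood for convex problems. Partial updating of the Newton matrix gives $O(n^3L)$ operations for monotone LCP [17]. For linear optimization, the work of Cohen et al. [3] and Jiang et al. [12] was recently completed by an algorithm that runs in matrix multiplication time, whatever the exponent [24]. Two obstacles arise when $\kappa>0$. The gap need not be convex. Also, the usual estimate for an outdated Newton matrix requires relative accuracy of order $(1+\kappa)^{-1/2}$, which forces frequent updates.

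We prove the following bounds. They hold in expectation, in the real-number model, from a strictly feasible point in a fixed wide neighborhood.

1. One inversion and $O(\sqrt{1+\kappa}\,nL)$ pivots suffice, where a pivot changes one diagonal entry of the matrix (Theorem 3.4). The cost is $O(\sqrt{1+\kappa}\,n^3L)$ operations, or $O(\sqrt{1+\kappa}\,n^{2.53}L)$ with fast matrix multiplication. For integer data, the starting point can be constructed and an exact answer recovered (Corollary 3.6).
2. $O(((1+\kappa)^2n^\omega+(1+\kappa)^8n^2\log^2n)L)$ operations suffice (Corollary 4.5). For bounded $\kappa$ this is matrix multiplication time per bit of accuracy, up to logarithmic factors.

With Gaussian elimination, the first result improves on (1.1) by the factor $\min\{\sqrt{(1+\kappa)n},\,n^{9/8}\}$. If each system in (1.1) is charged $n^\omega$ operations, it remains an improvement for all $\kappa$ whenever $\omega>2.03$. This covers the exponent $9/4$ announced in [21]. For $\kappa=0$ we recover the $O(n^3L)$ bound of [17], and the second result extends the kind of bound proved in [24] to a nonconvex class. Unlike the method of [20], ours are randomized. They do not give a polynomial bound independent of $\kappa$.

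The first method has no Newton corrector, and hence no linearization error for the handicap to amplify. It is a parametric pivoting method in the tradition of Lemke [19], Katzenelson [13], and Cottle and Dantzig [4]. It pivots among redundant inequalities that we add to the problem, so its bases are not those of the original tableau. Counting pivots by comparing the length of a path with randomly placed breakpoints is an idea from the shadow simplex method [7,14]. What is new is a family of polygons for which the speed of the path is $O(\sqrt{(1+\kappa)n})$ in every basis.

The second method chooses the right-hand side of the Newton system by randomized multiplicative weights [11], using the entry sampling of Carmon et al. [2]. As in [6], gradients are evaluated at the accumulated direction. The new ingredient is an inequality that takes the place of convexity (Lemma 4.3).

Section 2 fixes the notation. Sections 3 and 4 describe and analyze the two methods, and Sect. 5 lists some remaining questions.

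## 2 The $P_*(\kappa)$-LCP and wide neighborhood

For $M\in R^{n\times n}$ and $q\in R^n$, $n\ge2$, the problem is to find $z=(x,s)$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0.\tag{2.1}$$

Products, quotients and functions of vectors are taken componentwise, and $e$ is the all-one vector. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, so both parts are nonnegative. Put

$$K=1+4\kappa,\qquad \varphi(t)=t+4\kappa t_+ .$$

The function $\varphi$ is subadditive and positively homogeneous, and $\varphi(t)\le Kt_+$. We assume throughout that $M$ is a $P_*(\kappa)$-matrix, that is,

$$\sum_i\varphi\big(u_i(Mu)_i\big)\ge0\qquad\text{for all }u\in R^n.\tag{2.2}$$

The least such $\kappa\ge0$ is the handicap of $M$.

Let $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$ and $\mu=\mu(z)=x^Ts/n$. For $\gamma\in(0,1]$ the wide neighborhood is

$$\mathcal N(\gamma)=\{z\in\mathcal F^0: xs\ge\gamma\mu e\}.$$

The neighborhood $\mathcal N^-_{2,\tau}(\alpha)$ of [1,15,23] is contained in $\mathcal N((1-\alpha)\tau)$. We are given $z^0\in\mathcal N(\gamma)$ and $0<\epsilon<\mu_0:=\mu(z^0)$, and we put $L=\ln(2Kn\mu_0/\epsilon)$. Constants in $O(\cdot)$ may depend on $\gamma$.

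An operation is an arithmetic operation, comparison or square root on real numbers, or the drawing of a uniform random number. In Sect. 4, exponentials and logarithms also count as operations. We let $\omega\ge2$ be any exponent such that $n\times n$ matrices can be inverted in $O(n^\omega)$ operations.

The first lemma is standard [16].

**Lemma 2.1** *Let $\Delta s=M\Delta x$.*

(i) *If $p,r\in R^n$ and $pr$ is a positive scalar multiple of $\Delta x\Delta s$, then $\|p-r\|^2\le K\|p+r\|^2$.*

(ii) *If $c\Delta x+c'\Delta s=0$ for some vectors $c,c'>0$, then $\Delta x=\Delta s=0$.*

*Proof* By (2.2), $p^Tr\ge-4\kappa\sum_i(p_ir_i)_+\ge-\kappa\|p+r\|^2$. Now (i) follows from $\|p-r\|^2=\|p+r\|^2-4p^Tr$. For (ii), apply (i) to $p=\sqrt{c/c'}\,\Delta x$ and $r=\sqrt{c'/c}\,\Delta s$. $\square$

The next result is needed only in Sect. 4.

**Lemma 2.2** (cf. Chap. 4 in [16]) *If $M$ is a $P_*(\kappa)$-matrix and $\mathcal F^0\neq\emptyset$, then for every $w>0$ there is $(x,s)\in\mathcal F^0$ with $xs=w$.*

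## 3 A polygonal path following algorithm

### 3.1 Algorithmic framework

For $i=1,\dots,n$ and every integer $j$, define the linear form

$$\ell_{ij}(z)=\frac12\Big(2^{-j}\frac{x_i}{x_i^0}+2^{j}\frac{s_i}{s_i^0}\Big).$$

The inequalities $\ell_{ij}\ge0$ are redundant for (2.1). The lines $\ell_{ij}=1$ are tangent to the hyperbola $x_is_i=x_i^0s_i^0$. We shift these lines at random and then move them toward the origin.

Draw $2n$ independent numbers $\xi_{i0},\xi_{i1}$ with density $3y^2$ on $(0,1)$. Each can be generated as the maximum of three uniform numbers. Put $\xi_{ij}=\xi_{i,\,j\bmod 2}$. For $\theta\in[0,2)$ let

$$a(\theta)=\min\{1,2-\theta\},\qquad b(\theta)=\min\{\theta,2-\theta\},\qquad h_{ij}(\theta)=a(\theta)+\tfrac15b(\theta)\xi_{ij}.$$

Then $a\le h_{ij}\le\frac65a$, and $h_{ij}$ is affine on $[0,1]$ and on $[1,2)$. We follow the solution of

$$s=Mx+q,\qquad \min_j\big(\ell_{ij}(z)-h_{ij}(\theta)\big)=0,\quad i=1,\dots,n,\tag{3.1}$$

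from $\theta=0$ to $\theta_\epsilon:=2-\sqrt{2\epsilon/(3\mu_0)}$.

A *basis* is an integer vector $J=(j_1,\dots,j_n)$. By Lemma 2.1(ii), the linear system

$$s=Mx+q,\qquad \ell_{ij_i}(z)=h_{ij_i}(\theta),\quad i=1,\dots,n,\tag{3.2}$$

has a unique solution $z^J(\theta)$, which is affine on $[0,1]$ and on $[1,2)$. We call $J$ *feasible at $\theta$* if

$$\ell_{ij}(z^J(\theta))\ge h_{ij}(\theta)\qquad\text{for } j=j_i\pm1,\quad i=1,\dots,n.\tag{3.3}$$

The method is stated in Fig. 1. It does not use $\kappa$.

> **Algorithm 1: polygonal path following**
>
> **Input:** $z^0\in\mathcal N(\gamma)$ and $\epsilon\in(0,\mu_0)$.
>
> 1. Draw $\xi$. Set $J=0$ and $\theta=0$.
> 2. Increase $\theta$ until $\theta=\theta_\epsilon$ or an inequality $(i,j)$ in (3.3) becomes tight.
> 3. If $\theta=\theta_\epsilon$, return $z^J(\theta)$. Otherwise set $j_i\leftarrow j$ (a *pivot*) and go to step 2.

**Fig. 1** Algorithm 1

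### 3.2 Polynomial complexity

For a fixed basis $J$ and $z=z^J(\theta)$, abbreviate

$$\xi_i=\xi_{ij_i},\qquad \xi_i'=\xi_{i,j_i\pm1},\qquad h_i=h_{ij_i},\qquad h_i'=h_{i,j_i\pm1}.$$

The two signs give the same value. By (3.2) there is $\zeta_i=\zeta_i^J(\theta)$ with

$$X_i:=2^{-j_i}x_i/x_i^0=h_i+\zeta_i,\qquad S_i:=2^{j_i}s_i/s_i^0=h_i-\zeta_i.$$

Since $\ell_{i,j_i\pm1}(z)=\frac54h_i\mp\frac34\zeta_i$, condition (3.3) says that

$$3|\zeta_i|\le5h_i-4h_i',\qquad i=1,\dots,n.\tag{3.4}$$

The right-hand side is at least $a/5$. For $\theta>0$ we can rewrite (3.4) as

$$\xi_i'\le g_i^J(\theta):=\frac{5\,(a+b\xi_i-3|\zeta_i|)}{4b},\qquad i=1,\dots,n.\tag{3.5}$$

The analysis rests on the following observation. The functions $z^J$, $\zeta^J$ and $g^J$ depend only on $\xi_1,\dots,\xi_n$, and so they are independent of $\xi_1',\dots,\xi_n'$.

**Lemma 3.1** *Let $J$ be feasible at $\theta$, and let $z=z^J(\theta)$.*

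(i) *For each $i$, at most one of the two inequalities (3.3) is tight. Moreover, $\ell_{ij}(z)>h_{ij}$ if $|j-j_i|\ge2$. In particular, $z$ solves (3.1).*

(ii) *$z\in\mathcal N(\gamma/2)$ and $\mu(z)\le\frac32a^2\mu_0$.*

(iii) *If $J'$ is also feasible at $\theta$, then $z^{J'}(\theta)=z$.*

*Proof* Both inequalities cannot be tight, because $5h_i-4h_i'>0$. From (3.4),

$$\min\{X_i,S_i\}=h_i-|\zeta_i|\ge\tfrac13(4h_i'-2h_i)\ge\tfrac8{15}a>\tfrac12a .$$

Hence $\ell_{ij}(z)>2a$ if $|j-j_i|\ge3$. The identity $\ell_{i,j-1}+\ell_{i,j+1}=\frac52\ell_{ij}$ gives $\ell_{i,j_i\pm2}(z)\ge\frac52a-\frac65a>\frac65a$. This proves (i).

We have $X_i,S_i>a/2$ and $2a\le X_i+S_i\le\frac{12}5a$, so $\frac34a^2\le X_iS_i\le\frac32a^2$. As $x_is_i=x_i^0s_i^0X_iS_i$, this gives (ii).

For (iii), let $\Delta z=z^{J'}(\theta)-z$. By (i), $\ell_{ij_i}(\Delta z)\ge0\ge\ell_{ij_i'}(\Delta z)$ for each $i$. Some convex combination of these two forms therefore vanishes on $\Delta z$. Both of its coefficients are positive, so $\Delta z=0$ by Lemma 2.1(ii). $\square$

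A dot denotes the derivative with respect to $\theta$. Put

$$V=\sqrt{Kn/\gamma},\qquad \theta_0=1/(4V).$$

**Lemma 3.2** *For every basis, $\|\dot\zeta\|\le V/5$ on $(0,1)$ and $\|\dot\zeta\|\le6V/5$ on $(1,2)$. The basis $J=0$ satisfies (3.3) strictly on $[0,\theta_0]$.*

*Proof* Let $w=x^0s^0$, $p=\sqrt w\,\dot X$ and $r=\sqrt w\,\dot S$. Then $pr=\dot x\dot s$ and $\dot s=M\dot x$. By Lemma 2.1(i),

$$\gamma\mu_0\|\dot\zeta\|^2\le\sum_iw_i\dot\zeta_i^2\le K\sum_iw_i\dot h_i^2\le Kn\mu_0\|\dot h\|_\infty^2 .$$

On the two intervals, $\|\dot h\|_\infty$ is at most $1/5$ and $6/5$ respectively. This proves the first claim.

For $J=0$ we have $z^J(0)=z^0$ and $\zeta(0)=0$. Thus $3|\zeta_i|\le3/20<a/5$ on $[0,\theta_0]$, and (3.4) is strict there. $\square$

Let $T_{J,i}=\{\theta\in(0,2):g_i^J(\theta)=\xi_i'\}$.

**Lemma 3.3** *With probability one the following hold.*

(i) *For each $J$, the sets $T_{J,1},\dots,T_{J,n}$ are finite and pairwise disjoint, and they do not contain $1$.*

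(ii) *For all but countably many $\theta$, at most one basis is feasible.*

(iii) *After each pivot of Algorithm 1, the new basis satisfies (3.3) strictly for all slightly larger $\theta$.*

*Proof* Fix $J$ and condition on $\xi_1,\dots,\xi_n$. Each $g_i^J$ consists of at most four pieces. Each piece is a quotient of affine functions, so it is constant or strictly monotone. The $\xi_i'$ are independent and have densities, which gives (i) for this $J$. There are only countably many bases, so (i) follows.

If $J\ne J'$ are both feasible at $\theta>0$, then Lemma 3.1(i) and (iii) show that $\theta\in T_{J,i}$ for some $i$. This gives (ii).

Suppose that a pivot at $\bar\theta$ replaces $j_i$ by $j$ and produces $J'$. Then $z^{J'}(\bar\theta)=z^J(\bar\theta)$. By (i) and Lemma 3.1(i), the only inequality (3.3) of $J'$ that is not strict at $\bar\theta$ is $(i,j_i)$.

Let $\theta$ be slightly larger than $\bar\theta$, and put $\Delta z=z^{J'}(\theta)-z^J(\theta)$. Since $\bar\theta\ne1$, the slack of $(i,j)$ in the basis $J$ is affine near $\bar\theta$, and it is now negative. That is, $\ell_{ij}(\Delta z)>0$. Also $\ell_{lj_l}(\Delta z)=0$ for $l\ne i$. If $\ell_{ij_i}(\Delta z)\le0$, the argument for Lemma 3.1(iii) would give $\Delta z=0$, a contradiction. So $\ell_{ij_i}(\Delta z)>0$, and this number is the slack of $(i,j_i)$ in $J'$. $\square$

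**Theorem 3.4** *Let $M$ be a $P_*(\kappa)$-matrix and $z^0\in\mathcal N(\gamma)$. With probability one, Algorithm 1 is well defined, stays in $\mathcal N(\gamma/2)$, and returns a point with $\mu\le\epsilon$. Its expected number of pivots is at most*

$$22\,n\sqrt{\frac{1+4\kappa}{\gamma}}\ \ln\frac{24(1+4\kappa)n\mu_0}{\gamma\epsilon}.$$

*Proof* Let $I=[\theta_0,\theta_\epsilon]$. Let $N_{J,i}$ be the number of $\theta\in T_{J,i}\cap I$ at which $J$ is feasible. By Lemmas 3.2 and 3.3, the pivots occur at strictly increasing values in $I$, and their number is at most $N=\sum_{J,i}N_{J,i}$.

Fix $J$ and $i$, and write $g=g_i^J$. Let $\chi(\theta)$ be the indicator that $\xi_l'\le g_l^J(\theta)$ for all $l\ne i$. Neither $g$ nor $\chi$ depends on $\xi_i'$. Let $E'$ denote expectation over $\xi_i'$ alone. A change of variables on each monotone piece of $g$ gives

$$E'N_{J,i}=\int_I\chi(\theta)\,3g^2\,|\dot g|\,\mathbf 1\{0<g<1\}\,d\theta.\tag{3.6}$$

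Differentiate $bg=\frac54(a+b\xi_i-3|\zeta_i|)$ and use $|\dot a|,|\dot b|\le1$. Where $0<g<1$, this yields

$$b|\dot g|\le\tfrac52+\tfrac{15}4|\dot\zeta_i|+1\le4(1+|\dot\zeta_i|).$$

For such $g$ we also have

$$3g^2=\int_0^g\frac2y\,3y^2\,dy=E'\Big[\frac2{\xi_i'}\mathbf 1\{\xi_i'\le g\}\Big].$$

By (3.5), $\chi(\theta)\mathbf 1\{\xi_i'\le g(\theta)\}$ is the indicator that $J$ is feasible at $\theta$. We substitute these facts into (3.6), take full expectations and sum over $J$ and $i$:

$$EN\le E\int_I\frac8{b(\theta)}\sum_J\mathbf 1\{J\text{ feasible at }\theta\}\sum_i\frac{1+|\dot\zeta_i^J|}{\xi_{i,j_i+1}}\,d\theta .$$

By Lemma 3.3(ii), at most one basis contributes for almost every $\theta$. Let $\Xi^2=\sum_i(\xi_{i0}^{-2}+\xi_{i1}^{-2})$. By the Cauchy–Schwarz inequality and Lemma 3.2, the inner sum is at most

$$\big(\sqrt n+\tfrac65V\big)\Xi\le\tfrac{11}5V\Xi$$

for every $J$. Since $E\xi_{ij}^{-2}=3$, we have $E\Xi\le\sqrt{6n}$. Finally,

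$$\int_I\frac{d\theta}{b(\theta)}=\ln(4V)+\frac12\ln\frac{3\mu_0}{2\epsilon}=\frac12\ln\frac{24V^2\mu_0}{\epsilon}.$$

As $8\cdot\frac{11}5\sqrt6<44$, the stated bound follows. In particular, $N$ is finite with probability one, so the algorithm reaches $\theta_\epsilon$. The remaining claims follow from Lemma 3.1(ii). $\square$

### 3.3 Arithmetic cost and exact solutions

**Corollary 3.5** *Under the hypotheses of Theorem 3.4, Algorithm 1 needs one matrix inversion and an expected $O(\sqrt{1+\kappa}\,nL)$ rank-one updates. Its expected number of operations is $O(\sqrt{1+\kappa}\,n^3L)$, or $O(\sqrt{1+\kappa}\,n^{2.53}L)$ with fast matrix multiplication.*

*Proof* By (3.2), the direction $\dot x$ solves

$$A\dot x=\big(2^{1-j_i}s_i^0\dot h_i\big)_{i=1}^n,\qquad A=M+\operatorname{diag}\big(4^{-j_i}s_i^0/x_i^0\big).$$

Given $\dot x$, the equations $\ell_{ij_i}(\dot z)=\dot h_i$ yield $\dot s$ in $O(n)$ operations. Step 2 is then a ratio test with $2n$ terms.

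A pivot in coordinate $i$ changes only $A_{ii}$ and the $i$th entry of the right-hand side. Thus $\dot x$ changes by a multiple of $A^{-1}e_i$, and the new $i$th equation determines that multiple in $O(n)$ operations. The Sherman–Morrison formula updates $A^{-1}$ in $O(n^2)$ operations. The direction is recomputed once, at $\theta=1$. This gives the first operation count.

For the second we delay the updates, as in [23]. Store $A^{-1}$ as an explicit matrix plus at most $m=\lceil n^{0.53}\rceil$ rank-one terms. Row $i$ and column $i$ of $A^{-1}$, which determine the next term, cost $O(nm)$ operations. After $m$ pivots, add the terms to the explicit matrix. This requires the product of an $n\times m$ and an $m\times n$ matrix, which costs $O(n^{2.06})$ operations [18]. The amortized cost of a pivot is therefore $O(n^{1.53})$. The initial inversion costs $O(n^{2.38})$. $\square$

The next corollary uses the artificial problem of [16] to remove the need for a starting point.

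**Corollary 3.6** *Let $M$ be a $P_*(\kappa)$-matrix, and let $M,q$ be integral with total binary length $L_0\ge n^2$. One can find an exact solution of (2.1), or decide that none exists, with an expected $O(\sqrt{1+\kappa}\,n(L_0+\ln K))$ pivots and $O(\sqrt{1+\kappa}\,n^{2.53}(L_0+\ln K))$ operations.*

*Proof* Consider the LCP in the variables $(x,\tilde x)$ and $(s,\tilde s)$ with data

$$\tilde M=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad\tilde q=\begin{pmatrix}q\\2\Delta e\end{pmatrix}.$$

Here $\Delta=2^{O(L_0)}$ is an integer, given by Hadamard's inequality, that bounds all subdeterminants of $[M\ I\ q]$ and $[\tilde M\ I]$ in absolute value. The matrix $\tilde M$ is $P_*(\kappa)$, because

$$\varphi\big(u_i(Mu)_i+u_i\tilde u_i\big)+\varphi(-u_i\tilde u_i)\ge\varphi\big(u_i(Mu)_i\big).$$

Take $x=\Delta e$ and $\tilde x=\Lambda e$ with $\Lambda=3\|\Delta Me+q\|_\infty+1$. All complementary products then lie in $[\frac23\Delta\Lambda,\frac43\Delta\Lambda]$, so this point is in $\mathcal N(1/2)$.

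Run Algorithm 1 until the gap is less than $(4n\Delta)^{-2}$. The variables smaller than $1/(4n\Delta)$ then include a member of each complementary pair, and their sum is less than $1/\Delta$. Move to a vertex of the feasible set without increasing this sum. The standard elimination procedure does so in $O(n^3)$ operations. Nonzero coordinates of vertices are at least $1/\Delta$, so the vertex solves the artificial problem.

If $\tilde x=0$ at this vertex, we have solved (2.1). Conversely, suppose that (2.1) is solvable. It then has a vertex solution, with $x^*\le\Delta e$, and $(x^*,0)$ solves the artificial problem with $\tilde s^*>0$. For the difference of the two artificial solutions, all products in (2.2) are nonpositive, so they all vanish. In particular $\tilde x\tilde s^*=0$, and hence $\tilde x=0$. The bounds follow from Corollary 3.5. $\square$

## 4 A large update algorithm with a sampled right-hand side

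### 4.1 Algorithmic framework

The symbols introduced in Sect. 3 are not used here. We first assume that $K$ is known, and remove this assumption in Corollary 4.5. Put

$$\beta=10^{-6}\sqrt\gamma\,/K^2,\qquad\delta=\beta/800,\qquad R=2K\beta^2n.$$

The iterates lie in $\mathcal N(\delta^2)$, which contains $\mathcal N(\gamma)$.

#### 4.1.1 The candidate directions

Let $(x,s)\in\mathcal N(\delta^2)$, $v=\sqrt{xs/\mu}$ and $\bar v=(v,v)$. Then $v\ge\delta e$ and $\|v\|^2=n$. We write a direction with $\Delta s=M\Delta x$ in the scaled form

$$d=(p,r)=(v\Delta x/x,\ v\Delta s/s).$$

The products after a full step are $\mu(v+p)(v+r)$.

For each $u\in R^n$ there is exactly one such direction with $p+r=u$. Denote it by $Bu$. The matrix $B$ is obtained by one inversion, and $\|B\|^2\le K$ by Lemma 2.1(i). Let

$$g=\beta(e/2-v),\qquad Y=\{y\ge0:v^Ty\le R\}.$$

Since $0\le e^Tv\le n$, we have

$$\|g\|^2\le R/K,\qquad v^Tg\le-\beta n/2.\tag{4.1}$$

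Let $f=2Bg$. Let $G$ be the matrix with columns $G_0=0$ and $G_j=(R/v_j)Be_j$, $j=1,\dots,n$. As $\pi$ ranges over the probability vectors, $f+G\pi$ ranges over the directions $B(2g+y)$ with $y\in Y$. The choice of $\beta$ gives

$$\|f\|\le2\sqrt R\le n,\qquad\|G\|\le\sqrt KR/\delta\le n.\tag{4.2}$$

For $d=(p,r)\in R^{2n}$ define

$$\Psi(d)=p^Tr+4K\|d_-\|^2+5KR,$$

$$\Phi_1(d)=\frac1\lambda\ln\Big(1+\sum_{i=1}^{2n}e^{-\lambda d_i/\bar v_i}\Big),\qquad\Phi_2(d)=\frac{\Psi(d)}{1000KR},\qquad\Phi=\Phi_1+\Phi_2,$$

where $\lambda=200\ln(2n+1)$. The term $\Phi_1$ controls positivity, and $\Phi_2$ controls the second order term of the gap. Note that $\Phi(0)=1/100$.

#### 4.1.2 The sampling step

Let $A$ be a matrix with $m$ rows and columns $A_j$, and let $u\ne0$. Following [2], with a uniform term in place of clipping, we define a random vector $\operatorname{Sample}(A,u)$ as follows. Choose $j$ with probability $|u_j|/\|u\|_1$. If $A_j=0$, return $0$. Otherwise choose $i$ with probability

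$$P_{ij}=\frac12\Big(\frac{A_{ij}^2}{\|A_j\|^2}+\frac1m\Big)$$

and return $\operatorname{sign}(u_j)\|u\|_1(A_{ij}/P_{ij})e_i$.

Let $T=\lceil CK^6n^2\lambda\rceil$ and $\eta=1/(100T)$, where $C$ is a sufficiently large constant depending only on $\gamma$. The method is stated in Fig. 2.

> **Algorithm 2: large update method with a sampled right-hand side**
>
> **Input:** $(x,s)=z^0\in\mathcal N(\gamma)$, $\epsilon\in(0,\mu_0)$ and $K$.
>
> While $\mu>\epsilon$, do the following.
>
> 1. Compute $B,f,G$. Set $D_0=0\in R^{2n}$ and $W_0=e\in R^{n+1}$.
> 2. For $t=0,\dots,T-1$, set
>    - $\pi_t=W_t/e^TW_t$;
>    - $Z_t=\operatorname{Sample}\big([f\ G],(1,\pi_t)\big)$;
>    - $Z_t'=\operatorname{Sample}\big([G^T\ G^T],(\nabla\Phi_1(D_t),\nabla\Phi_2(D_t))\big)$;
>    - $D_{t+1}=D_t+\eta Z_t$ and $W_{t+1}=W_t\exp(-\lambda\eta Z_t')$.
> 3. Compute $(p,r)=\eta\sum_{t<T}(f+G\pi_t)$ and $z^+=\big(x(e+p/v),\,s(e+r/v)\big)$.
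> 4. If $z^+\in\mathcal N(\delta^2)$ and $\mu(z^+)\le(1-\beta/200)\mu$, accept $z^+$ as the new iterate.

**Fig. 2** Algorithm 2

### 4.2 Polynomial complexity

**Lemma 4.1** *If all columns of $A$ have norm at most $n$, then $Z=\operatorname{Sample}(A,u)$ satisfies*

$$EZ=Au,\qquad EZ_i^2\le2n^2\|u\|_1^2\ \text{ for each }i,\qquad\|Z\|_\infty\le n\sqrt m\,\|u\|_1.$$

*Proof* The first claim is immediate. The second follows from $A_{ij}^2/P_{ij}\le2\|A_j\|^2$. The third follows from $P_{ij}\ge|A_{ij}|/(\sqrt m\|A_j\|)$. $\square$

Call $d$ *admissible* if $d\ge-\bar v$ and $d=B(2\alpha g+y)$ for some $\alpha\in[0,1]$ and $y\in Y$. An admissible direction satisfies

$$\|d\|_1=e^Td+2\|d_-\|_1\le2\|g\|_1+R/\delta+4n\le5n.\tag{4.3}$$

The next lemma provides a comparison direction, which the algorithm never computes.

**Lemma 4.2** *There is an admissible direction $d^*=(p^*,r^*)=f+G\pi^*$, with $\pi^*$ a probability vector, such that $p^*r^*\le g^2$ and $\|d^*_-\|^2\le8R$.*

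*Proof* Since $v+g>0$, Lemma 2.2 gives a direction $d^*>-\bar v$ with $(v+p^*)(v+r^*)=(v+g)^2$. Let $y^*=p^*+r^*-2g$. The arithmetic–geometric mean inequality gives $y^*\ge0$, and expanding the product gives

$$p^*r^*=g^2-vy^*\le g^2.$$

By (2.2), $\|g\|^2-v^Ty^*\ge-4\kappa\|g\|^2$. Thus $v^Ty^*\le K\|g\|^2\le R$, and $y^*\in Y$.

Eliminating $r^*$ gives $(p^*-g)^2=(v+p^*)y^*$. So $p_i^*<0$ implies $(p_i^*)^2\le2g_i^2+2v_iy_i^*$. The same holds for $r^*$, and hence $\|d_-^*\|^2\le4\|g\|^2+4R\le8R$. $\square$

The function $\Psi$ need not be convex, even on the admissible directions. It does, however, grow slowly along $d^*$. Put $\rho=R/(200n)$, and note that $\rho\le\delta/8$.

**Lemma 4.3** *Let $d$ be admissible and $\|D-d\|_\infty\le2\rho$. Then*

$$\Psi(D)\ge0,\qquad\Psi(d)\le\Psi(D)+KR,\qquad\|\nabla\Psi(D)\|_1\le54Kn,$$

$$\nabla\Psi(D)^Td^*\le7\Psi(D)+66KR.$$

*Proof* We first work at $d=(p,r)=B(2\alpha g+y)$. Let $d'=(p',r')$ also be admissible, and put $N=\|d_-\|^2$ and $N'=\|d'_-\|^2$. We have $p_+\le2|g|+y+r_-$ and $r_+\le2|g|+y+p_-$, while $p'_-,r'_-\le v$. Therefore

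$$p_+^Tr'_-+r_+^Tp'_-\le(2|g|+y)^T(p'_-+r'_-)+d_-^Td'_-\le4R+N+2N'.\tag{4.4}$$

Taking $d'=d$ gives $e^T(pr)_-\le4R+3N$, and so

$$\Psi(d)\ge K(N+R).\tag{4.5}$$

Let $c=pr^*+rp^*$. Apply (4.4) to the pairs $(d,d^*)$ and $(d^*,d)$. With Lemma 4.2, this gives $e^Tc_-\le32R+3N$.

The direction $d^*-d/K$ has products $p^*r^*-c/K+pr/K^2$. By (2.2) and the properties of $\varphi$,

$$0\le K\|g\|^2+\frac1K\big(-e^Tc+Ke^Tc_-\big)+\frac1K\big(p^Tr+e^T(pr)_-\big).$$

Hence $e^Tc\le p^Tr+K(37R+6N)$. Also $-2d_-^Td^*\le N+8R$. Using (4.5), we obtain

$$\nabla\Psi(d)^Td^*=e^Tc-8Kd_-^Td^*\le\Psi(d)+K(64R+6N)\le7\Psi(d)+58KR.\tag{4.6}$$

We now pass to $D$. The gradient $\nabla\Psi(d)=(r,p)-8Kd_-$ vanishes at $0$ and is $9K$-Lipschitz in each of the norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. By (4.3), points between $d$ and $D$ have $1$-norm at most $6n$, so $\|\nabla\Psi\|_1\le54Kn$ there. It follows that

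$$|\Psi(D)-\Psi(d)|\le108Kn\rho\le KR,\qquad\big|(\nabla\Psi(D)-\nabla\Psi(d))^Td^*\big|\le90Kn\rho\le KR.$$

Together with (4.5) and (4.6), this proves the lemma. $\square$

**Theorem 4.4** *Let $M$ be a $P_*(\kappa)$-matrix and $(x,s)\in\mathcal N(\delta^2)$. An iteration of Algorithm 2 accepts $z^+$ with probability at least $1/2$. It costs one matrix inversion and $O(K^6n^2\log^2n)$ further operations.*

*Proof* Let $d_t=\eta\sum_{l<t}(f+G\pi_l)$. This vector has the form $B(2\eta tg+y)$ with $y\in Y$, and $D_t-d_t$ is a martingale. Put $H=1/\delta+n/R$. Both $H$ and $1/\rho$ are $O(K^3)$, and $1/\delta=O(K^2)$. By (4.2) and Lemma 4.1, for large $C$ we have

$$\eta\|Z_t\|_\infty\le2\eta n\sqrt{2n}\le\min\{\rho/2,\ \delta/\lambda\},\qquad\lambda\eta Hn\sqrt{n+1}\le1.\tag{4.7}$$

Call the time $t$ *bad* if $\Phi(D_t)>1/4$ or $\|D_t-d_t\|_\infty>\rho$. Let $\sigma$ be the first bad time, or $T$ if there is none.

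*Invariants.* We claim that $d_t\ge-\bar v/2$ and $\|D_t-d_t\|_\infty\le2\rho$ for all $t\le\sigma$. This is clear for $t=0$. Suppose that it holds for some $t<\sigma$. Then $\Phi_2(D_t)\ge0$ by Lemma 4.3, so $\Phi_1(D_t)\le1/4$ and $D_t\ge-\bar v/4$. Also $\|D_t-d_t\|_\infty\le\rho$. By (4.7), $D_t$ moves by at most $\rho/2$ in each coordinate. So does $d_t$, whose increment is the conditional mean of that of $D_t$. Since $2\rho\le\delta/4$, the claim follows for $t+1$.

In particular, $\Phi(D_\sigma)\ge0$. For $t<\sigma$, Lemma 4.3 and $d^*\ge-\bar v$ give

$$\nabla\Phi(D_t)^Td^*\le1+\tfrac74+\tfrac{66}{1000}\le3,\qquad\|\nabla\Phi_1(D_t)\|_1+\|\nabla\Phi_2(D_t)\|_1\le H.\tag{4.8}$$

*Change of the potential.* Let $E_t$ denote expectation conditional on the first $t$ steps. For $\Phi_1$ we use (4.7) and the inequality $e^u\le1+u+u^2$, valid for $|u|\le1$. For $\Phi_2$ we use the Lipschitz bound on $\nabla\Psi$. Each coordinate of $Z_t$ has second moment at most $8n^2$, so

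$$E_t\Phi(D_{t+1})\le\Phi(D_t)+\eta\nabla\Phi(D_t)^T(f+G\pi_t)+8\eta^2n^2\Big(\frac\lambda{\delta^2}+\frac nR\Big).\tag{4.9}$$

*Comparison with $\pi^*$.* For $t<\sigma$, (4.7) and (4.8) give $\lambda\eta\|Z_t'\|_\infty\le1$. Therefore

$$\ln e^TW_{t+1}-\ln e^TW_t\le-\lambda\eta\,\pi_t^TZ_t'+\lambda^2\eta^2\,\pi_t^T(Z_t')^2.$$

On the other hand,

$$\ln e^TW_\sigma\ge(\pi^*)^T\ln W_\sigma=-\lambda\eta\sum_{t<\sigma}(\pi^*)^TZ_t'.$$

We sum over $t<\sigma$ and take expectations. Since $E_tZ_t'=G^T\nabla\Phi(D_t)$, Lemma 4.1 yields

$$\eta\,E\sum_{t<\sigma}\nabla\Phi(D_t)^TG(\pi_t-\pi^*)\le\frac{\ln(n+1)}\lambda+2\lambda\eta^2Tn^2H^2.\tag{4.10}$$

*Probability of a bad time.* Write $f+G\pi_t=d^*+G(\pi_t-\pi^*)$ and combine (4.8)–(4.10). For large $C$,

$$E\Phi(D_\sigma)\le\frac1{100}+\frac3{100}+\frac1{200}+O\Big(\frac{K^6n^2\lambda}T\Big)\le\frac1{20}.$$

By Markov's inequality, $\Phi(D_\sigma)>1/4$ has probability at most $1/5$.

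Freedman's inequality [10] states the following. A martingale that starts at $0$, has increments bounded by $m$, and has total conditional variance at most $V$ leaves $[-\rho,\rho]$ with probability at most $2\exp(-\rho^2/(2V+2m\rho))$. For each coordinate of $D_t-d_t$ we have $m=O(n^{3/2}/T)$ and $V=O(n^2/T)$. For large $C$, the probability that any of the $2n$ coordinates leaves $[-\rho,\rho]$ is thus at most $1/10$. So with probability at least $7/10$ there is no bad time.

*Acceptance.* Suppose that no time is bad. Then $(p,r)=d_T\ge-\bar v/2$, and $p+r=g/50+y$ with $y\in Y$. By Lemma 4.3, $p^Tr\le\Psi(d_T)\le251KR$. Using (4.1) and $KR\le2\cdot10^{-6}\beta n$, we get

$$\frac{n\mu(z^+)}\mu=n+v^T(p+r)+p^Tr\le n-\frac{\beta n}{100}+252KR\le n\Big(1-\frac\beta{200}\Big).$$

If $v_i\ge2\delta$, then $(v_i+p_i)(v_i+r_i)\ge v_i^2/4\ge\delta^2$. If $v_i<2\delta$, then $g_i\ge\beta/4$, so $p_i+r_i\ge\beta/200=4\delta$. In that case one factor is at least $2\delta$ and the other is at least $\delta/2$. Hence $z^+\in\mathcal N(\delta^2)$, and $z^+$ is accepted.

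*Cost.* Tables of partial sums of the $P_{ij}$ take $O(n^2)$ operations to build. Each inner step changes at most one entry of $D_t$ and one of $W_t$. It therefore changes at most two entries of $\nabla\Psi(D_t)$ and one exponential in $\Phi_1$. If the unnormalized weights are kept in binary trees of partial sums, sampling and updating cost $O(\log n)$ operations per step.

To obtain $\sum_t\pi_t$, keep the running sum of $1/e^TW_t$. The total for coordinate $j$ then needs updating only when that coordinate of $W_t$ changes, and once at the end. Steps 3 and 4 cost $O(n^2)$ operations. $\square$

**Corollary 4.5** *Let $M$ be a $P_*(\kappa)$-matrix and $z^0\in\mathcal N(\gamma)$. Without knowledge of $\kappa$, a strictly feasible point with $\mu\le\epsilon$ can be found with an expected*

$$O\Big(\big((1+\kappa)^2n^\omega+(1+\kappa)^8n^2\log^2n\big)L\Big)$$

*operations.*

*Proof* If $K$ is known, Theorem 4.4 bounds the expected number of iterations by $I(K)=2\lceil(200/\beta)\ln(\mu_0/\epsilon)\rceil=O(K^2L)$.

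Otherwise, run Algorithm 2 from $z^0$ with the trial values $\hat K=1,2,4,\dots$, and stop each run after $2^{10}I(\hat K)$ iterations. Step 4 guarantees that any output is correct. Once $\hat K\ge1+4\kappa$, each run fails with probability at most $2^{-10}$ by Markov's inequality. The cost bound grows by a factor of at most $2^8$ per doubling, so the expected costs form a convergent geometric series. $\square$

## 5 Conclusions

A $P_*(\kappa)$-LCP can be solved by following a random polygonal path inside a wide neighborhood. In classical arithmetic, the expected work equals that of $O(\sqrt{1+\kappa}\,L)$ factorizations, against $O((1+\kappa)\sqrt nL)$ for the higher order methods of [15]. The handicap enters the analysis only through the speed of the path. For bounded handicap, the second algorithm reduces the gap by a constant factor with an expected constant number of inversions and nearly quadratic further work.

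Two questions remain.

1. Can the two bounds be merged into $\sqrt{1+\kappa}\,n^\omega L$ operations, up to logarithmic factors?
2. Can Algorithm 1 be derandomized, or extended to arbitrary matrices so that it returns either a solution or a vector violating (2.2), with the same number of pivots?
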